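# A Sharp Inflation Factor for Family-wise Error Control with a Parametric Bootstrap under Nonnormal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric bootstrap joint (PBJ) procedure calibrates $V$ F-tests on $n$ subjects using only the residual correlation matrix. For fixed $V$ it controls the family-wise error rate (FWER) asymptotically without normality. Here, we determine the cost of keeping this guarantee when $V\to\infty$ with $\log V=o(n)$, for designs with an intercept, a fixed number of covariates and leverages of order $1/n$. Up to an additive constant, the cutoff must be multiplied by $\kappa^2>1$, where $\kappa$ is the largest biserial correlation between a tested contrast and a dichotomy of the subjects. For two equal groups $\kappa^2=\pi/2$. Every larger factor controls the FWER for all exchangeable errors. Every smaller factor has worst-case FWER tending to one, and no other cutoff computed from the residual covariance matrix attains a smaller factor. If the subjects are independent and identically distributed and all voxels share a marginal distribution with finite variance and regular tails, the required factor jumps from $1$ to $\kappa^2$ at an explicit order of $\log V$. This order is $\log n$ for Student errors and $\sqrt{n/\log n}$ for exactly normal marginals.

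*Keywords:* Hypothesis testing; FWE control; Multiplier bootstrap; Lower bounds

## 1 Introduction

A voxel-wise analysis fits the same linear model at every location of an image, and the resulting tests are strongly dependent. Permutation procedures account for this dependence and are the usual benchmark for control of the family-wise error rate (FWER), but they are slow (Winkler et al., 2014; Eklund et al., 2016). Vandekar et al. (2017) proposed the faster parametric bootstrap joint (PBJ) procedure, which samples the test statistics from a diagonal Wishart distribution determined by the residual correlation matrix. They justified it for nonnormal errors with the number of tests $V$ held fixed. For large $V$ they recommended transforming each voxel toward normality.

The PBJ is a Gaussian multiplier bootstrap, and much is known about such procedures in high dimensions (Chernozhukov et al., 2013). For bounded observations with arbitrary correlations, the Gaussian approximation error is at most of order $w\log V/\sqrt n$, where $w$ is the expected Gaussian maximum, and this rate is sharp (Chernozhukov et al., 2026). Chernozhukov and Chetverikov (2026) and Wu et al. (2026) treat self-normalized statistics and their bootstrap, and describe failures of the Gaussian approximation when correlations approach one. Without studentization, heavy tails can invalidate Gaussian cutoffs for polynomially many tests (Kock and Preinerstorfer, 2023). Enlarged resampling cutoffs have been studied under distributional conditions by Arlot et al. (2010) and Deng (2020).

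These results concern when an approximation is accurate, or when a given enlargement suffices. To our knowledge, they do not determine how far the cutoff can fall short once the approximation fails, or whether a better use of the covariance matrix could avoid the failure.

We answer both questions for designs with an intercept, a fixed number of covariates and leverages of order $1/n$. The answer is a constant $\kappa>1$ that depends only on the design. When $\log V=o(n)$, multiplying the PBJ cutoff by any factor above $\kappa^2$ and adding a constant controls the FWER for all exchangeable errors, with no moment condition. Our main result is a matching lower bound, which holds whenever $V\to\infty$ and applies to every cutoff computed from the residual covariance matrix. We then fix a marginal error distribution with finite variance and regular tails, and find the order of $\log V$ at which the factor $\kappa^2$ becomes necessary for the PBJ. This identifies what an ideal normalizing transformation can achieve.

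In Section 2 we review the PBJ and define $\kappa$. In Section 3 we state the results, and in Section 4 we evaluate them for common designs and distributions. Proofs are given in the Supplement.

## 2 Overview of the Parametric Bootstrap

### 2.1 Model and test statistics

For $v=1,\dots,V$ assume
$$Y_v=X_0\zeta_v+X_1\beta_v+\epsilon_v\in\mathbb R^n .$$
The fixed design $X=[X_0,X_1]$ has full rank $m<n$, $X_1$ has $m_1\ge1$ columns, and $X_0$ contains the intercept $\mathbf 1$. The rows of $\epsilon=[\epsilon_1,\dots,\epsilon_V]$ correspond to subjects. We call the errors *exchangeable* or *i.i.d.* if these rows are. Dependence within a row is unrestricted.

Let $R$ and $R_0$ be the residual forming matrices of $X$ and $X_0$, and define the projections $P_1=R_0-R$ and $P=I-R-\mathbf 1\mathbf 1^T/n$. The hypothesis $H_{0v}:\beta_v=0$ is tested with
$$F_v=\frac{(n-m)\|P_1Y_v\|^2}{m_1\|RY_v\|^2}.$$
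Let $Z_v$ be the $\chi^2_{m_1}$ value with the same nominal *p*-value as $F_v$, and let $r_v=RY_v/\|RY_v\|$. If $RY_v=0$ we set $F_v$, $Z_v$ and $r_v$ to zero. Throughout, $0<\alpha\le1/2$ is fixed.

**Procedure 2.1 (PBJ; Vandekar et al., 2017).**

1. Let $\Gamma$ be an $n\times m_1$ matrix of independent standard normal variables. Put $Z_v^*=\|\Gamma^Tr_v\|^2$ and $Z^*_{\max}=\max_vZ_v^*$.
2. Let $\hat c$ be the $1-\alpha$ quantile of $Z^*_{\max}$ given the data, and reject $H_{0v}$ if $Z_v>\hat c$.

We write $\mathbb E^*$ for expectation given the data and ignore Monte Carlo error. For a cutoff $c$, let $\mathrm{FWER}(c)$ be the probability that $Z_v>c$ for some true null, maximized over the coefficients. Control of the FWER therefore means strong control.

### 2.2 The inflation factor and the design constant

**Definition 2.1 (Inflation factor).** The *inflation factor* of a sequence of classes of error distributions is the infimum of those $K\ge0$ for which some constant $C$ gives
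$$\limsup_{n\to\infty}\ \sup\ \mathrm{FWER}(K\hat c+C)\le\alpha,$$
where the supremum is over the class.

Let $h_j$ be the expected sum of the $j$ largest of $n$ independent standard normal variables. For a vector or matrix $\Xi$ with $n$ rows and centered columns, define
$$\kappa(\Xi)=\max_{\mathcal I}\frac{\|\Xi^T\mathbf 1_{\mathcal I}\|}{h_{|\mathcal I|}},\tag{1}$$
where $\mathcal I$ ranges over the nonempty proper subsets of subjects. Choose an $n\times m_1$ matrix $\Xi_1$ and an $n\times(m-1)$ matrix $\bar\Xi=[\Xi_1,\Xi_0]$ with $\Xi_1\Xi_1^T=nP_1$ and $\bar\Xi\bar\Xi^T=nP$. Put $\kappa_n=\kappa(\Xi_1)$ and $\bar\kappa_n=\kappa(\bar\Xi)$.

Let $\phi$ be the standard normal density and $z_p$ its upper $p$ quantile. Since $h_{pn}\approx n\phi(z_p)$, the constant $\kappa_n$ is a finite sample version of the largest biserial correlation (Pearson, 1909) between a tested contrast and a dichotomy. Unlike an ordinary correlation, it can exceed one.

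**Definition 2.2 (Regular design).** A sequence of designs is *regular* if $m$ and $m_1$ are fixed, every leverage is at most $b^2/n$ for a constant $b$, and $\kappa_n$ converges to a limit $\kappa$.

The leverage condition keeps $\kappa_n$ bounded, so convergence always holds along a subsequence. Every regular design has $\kappa>1$ (Lemma S1).

## 3 Limits of the Parametric Bootstrap

### 3.1 Control of the FWER for every error distribution

We first give a modification of the PBJ that is valid in finite samples. It uses the same bootstrap distribution.

**Procedure 3.1 (Inflated PBJ).** Fix $q\ge1$, and let $\omega_q=\mathbb E|u_1|^{2q}$ for $u$ uniform on the unit sphere of $\mathbb R^{m-1}$.

1. With an independent $\chi^2_{m-1}$ variable, compute
$$\hat\rho=\big\{\mathbb E^*(Z^*_{\max}+\chi^2_{m-1})^q/(\alpha\omega_q)\big\}^{1/q}.$$
2. If $\bar\kappa_n^2\hat\rho\ge n$, reject nothing. Otherwise reject $H_{0v}$ if
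$$m_1F_v>\frac{(n-m)\,\kappa_n^2\,\hat\rho}{n-\bar\kappa_n^2\,\hat\rho}.$$

**Theorem 3.1.** *Assume the errors are exchangeable.*

1. *Procedure 3.1 controls the FWER at level $\alpha$ for every $n>m$ and every $V$.*
2. *Suppose the design is regular and $\log V=o(n)$. For every $K>\kappa^2$ there are $C$ and $n_0$, not depending on the error distribution, such that $\mathrm{FWER}(K\hat c+C)\le\alpha$ for $n\ge n_0$.*

The proof adapts to permuted designs the classical conditioning argument that bounds Rademacher averages by $\sqrt{\pi/2}$ times Gaussian averages (Ledoux and Talagrand, 1991, Chapter 4).

### 3.2 A lower bound for all covariance-based procedures

Call a cutoff *covariance-based* if it is a measurable function of $X$ and $Y^TRY$, where $Y=[Y_1,\dots,Y_V]$. This class contains the PBJ, its versions with a shrunken correlation matrix, and cutoffs based on an effective number of tests computed from residual correlations.

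**Theorem 3.2.** *Suppose the design is regular and $V\to\infty$ at any rate. Let $0\le K<\kappa^2$ and $C\in\mathbb R$. Every sequence of covariance-based cutoffs $\tilde c$ satisfies*
$$\liminf_{n\to\infty}\Big\{\sup_{\text{i.i.d.}}\mathrm{FWER}(\tilde c)+\sup_{\text{normal}}\mathbb P(\tilde c>K\hat c+C)\Big\}\ge1 .$$
*The first supremum is over i.i.d. errors with all moments finite, and the second is over i.i.d. multivariate normal errors.*

Taking $\tilde c=K\hat c+C$ shows that the worst-case FWER of this cutoff tends to one. This includes the PBJ itself. If also $\log V=o(n)$, Theorem 3.1 shows that the inflation factor is exactly $\kappa^2$, for both i.i.d. and exchangeable errors.

More generally, suppose a covariance-based cutoff controls the FWER for all i.i.d. errors. Then on some *normal* model it exceeds $K\hat c+C$ with probability at least $1-\alpha-o(1)$. The covariance matrix cannot reveal whether the inflation is needed.

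### 3.3 The role of the marginal distribution

The distributions used for Theorem 3.2 have large outliers, which a voxel-wise transformation might remove. We therefore fix a distribution $G$ with mean zero and variance one. Let $\mathcal P(G)$ be the class of i.i.d. errors in which every voxel has marginal distribution $G$. Write $\bar G(t)=G\{|x|\ge t\}$ and, with $1/0=\infty$, define
$$\ell_n(G)=\inf_{1\le t\le\sqrt n}\ \frac{\sqrt n}{t}\,\log\Big\{2+\frac1{t\sqrt n\,\bar G(t)}\Big\}.\tag{2}$$
We say $G$ has *regular tails* if it has bounded support, or if $\limsup_{t\to\infty}\bar G((1+\eta)t)/\bar G(t)<1$ for every $\eta>0$.

**Theorem 3.3.** *Suppose the design is regular, $V\to\infty$ and $\log V=o(n)$.*

1. *If $\log V=O(\ell_n(G))$, the inflation factor of $\mathcal P(G)$ is $1$.*
2. *If $G$ has regular tails and $\log V/\ell_n(G)\to\infty$, the inflation factor of $\mathcal P(G)$ is $\kappa^2$. Moreover, $\sup_{\mathcal P(G)}\mathrm{FWER}(K\hat c+C)\to1$ for all $0\le K<\kappa^2$ and all $C$.*

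Thus the marginal distribution determines when inflation becomes necessary, and the design determines its size.

## 4 Results for Common Designs and Distributions

Table 1 gives $\kappa^2$ when the intercept is the only nuisance covariate. In a comparison of groups, the numerator of (1) is convex in the numbers of subjects that $\mathcal I$ takes from each group, and the denominator is concave. The maximum is therefore attained at a union of groups. Hence $\kappa^2$ is the largest value of $p(1-p)/\phi(z_p)^2$ over the proportions $p$ of such unions. For an evenly spaced covariate, $\kappa=\max_p\sqrt3\,p(1-p)/\phi(z_p)$, which is attained at $p=1/2$.

| Tested variable | $\kappa^2$ |
|---|---|
| Evenly spaced covariate | $3\pi/8\approx1.18$ |
| Two equal groups | $\pi/2\approx1.57$ |
| Four equal groups, three degrees of freedom | $1.86$ |
| Two groups in ratio 1:9 | $2.92$ |

*Table 1: Limiting inflation factors on the chi-squared scale.*

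Table 2 follows by inserting the tails into (2). For the first two rows the order of the infimum is attained at $t=\sqrt n$. For the next two it is attained where $\bar G(t)\approx n^{-1/2}$, and for the last at $t=1$.

| Marginal distribution (standardized) | Order of $\ell_n(G)$ |
|---|---|
| Student, more than two degrees of freedom | $\log n$ |
| Lognormal | $(\log n)^2$ |
| Exponential | $\sqrt n/\log n$ |
| Normal | $\sqrt{n/\log n}$ |
| Bounded | $\sqrt n$ |

*Table 2: The order of $\log V$ beyond which the factor $\kappa^2$ is required.*

With Student marginals, the worst-case FWER of the PBJ tends to one whenever $V$ grows faster than every power of $n$. With normal marginals every F-test is exact, so Holm's procedure is valid for all $V$. The PBJ nevertheless needs the full factor $\kappa^2$ beyond the threshold in Table 2.

## 5 Discussion

The PBJ can reuse one null distribution for many contrasts because it replaces the tested covariates by Gaussian multipliers. The factor $\kappa^2$ is the worst-case cost of this replacement. In our examples a few subjects carry artifacts, and different voxels are affected by different subsets of these subjects. Some voxel then nearly matches the dichotomy that maximizes (1). In the examples for Theorem 3.3, Holm's procedure rejects nothing with probability tending to one, so the false positives come from the joint calibration.

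The results also apply to step-down procedures. The lower bounds use the global null, under which the single-step and step-down procedures have the same FWER. The proofs of the upper bounds remain valid when the bootstrap maximum is restricted to the true nulls, which is what the step-down argument of Romano and Wolf (2005) requires.

There are several limitations. The inflation factor is a first-order quantity, so a factor of one does not imply that the unmodified PBJ has level $\alpha$. The examples have correlations tending to one, and they do not show that any particular imaging analysis is invalid. Theorem 3.3 describes a fixed marginal distribution and does not account for estimating a transformation. Finally, we have not optimized the lower-order terms of Procedure 3.1, which may be quite conservative in practice.

## References

Arlot, S., Blanchard, G., and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I. *Ann. Statist.*, 38:51–82.

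Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 4:384–414.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819.

Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Deng, H. (2020). Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

Eklund, A., Nichols, T. E., and Knutsson, H. (2016). Cluster failure. *Proc. Natl. Acad. Sci. USA*, 113:7900–7905.

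Kock, A. B. and Preinerstorfer, D. (2023). A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations. arXiv:2310.12863.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Marshall, A. W., Olkin, I., and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer.

Pearson, K. (1909). On a new method of determining correlation between a measured character A, and a character B. *Biometrika*, 7:96–105.

Romano, J. P. and Wolf, M. (2005). Exact and approximate stepdown methods for multiple hypothesis testing. *J. Amer. Statist. Assoc.*, 100:94–108.

Vandekar, S. N., Satterthwaite, T. D., Rosen, A., Ciric, R., Roalf, D. R., Ruparel, K., Gur, R. C., Gur, R. E., and Shinohara, R. T. (2017). Faster family-wise error control for neuroimaging with a parametric bootstrap. arXiv:1708.05037.

Winkler, A. M., Ridgway, G. R., Webster, M. A., Smith, S. M., and Nichols, T. E. (2014). Permutation inference for the general linear model. *NeuroImage*, 92:381–397.

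Wu, W., Guo, X., and Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

## Supplementary Proofs

Below, $g$ is a standard normal vector in $\mathbb R^n$ and $\pi$ is a uniformly random permutation matrix. Constants $c,C',C_0,\dots$ do not depend on $n$, $V$ or the dependence between voxels.

### S1 Preliminaries

The sequence $h_j$ is concave, with $h_0=0$ and $h_j=h_{n-j}$. Hence $h_j/j$ decreases, $h_j$ increases for $j\le n/2$, and (1) may be restricted to $|\mathcal I|\le n/2$. The empirical normal quantile function converges in $L^1$, in expectation, so
$$\max_j|h_j/n-\phi(z_{j/n})|\to0,\qquad\text{and therefore}\qquad h_j/j\to\infty\ \text{ if }j/n\to0.\tag{S1}$$
In a regular design the rows of $\bar\Xi$ have norm at most $b$. Thus $\kappa_n\le\bar\kappa_n\le b\max_{j\le n/2}j/h_j=O(1)$.

**Lemma S1.** *If $x\perp\mathbf 1$, $\kappa'\ge\kappa(x)$ and $f$ is convex, then $\mathbb Ef(\pi x)\le\mathbb Ef(\kappa'g)$. Every regular design has $\kappa>1$.*

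*Proof.* Let $\mu$ be the vector of expected normal order statistics. By (1), $x$ is majorized by $\kappa'\mu$. By Rado's theorem it is then a convex combination of permutations of $\kappa'\mu$ (Marshall et al., 2011). Hence $\mathbb Ef(\pi x)\le\mathbb Ef(\kappa'\pi\mu)$. The conditional mean of $g$ given its ranks is distributed as $\pi\mu$, so Jensen's inequality gives the first claim.

Let $x$ be a column of $\Xi_1$, so that $|x_i|\le b$ and $\|x\|^2=n$. Take $f(y)=n^{-1}\sum_i\psi(y_i)$, where $\psi(t)=t^2$ for $|t|\le b$ and $\psi(t)=2b|t|-b^2$ otherwise. In the limit we obtain $1\le\mathbb E\psi(\kappa g_1)<\kappa^2$. ∎

**Lemma S2.** *Write $Z_v=\mathcal T_n(m_1F_v)$, where $\mathcal T_n$ is increasing. There is $C_0=C_0(m_1)$ such that $\mathcal T_n(x)\le x+C_0$. For fixed $m$ and $m_1$, $\mathcal T_n(x_n)/x_n\to1$ whenever $x_n\to\infty$ and $x_n=o(n)$.*

*Proof.* Let $\bar H$ be the $\chi^2_{m_1}$ survival function and let $d=n-m$. Then $\bar H(\mathcal T_n(x))=\mathbb E\bar H(x\chi^2_d/d)$. For $0<\eta<1$ we have $\mathbb P(\chi_d^2\le d)\ge1/2$ and $\mathbb P\{\chi^2_d<(1-\eta)d\}\le e^{-d\eta^2/4}$. Therefore
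$$\tfrac12\bar H(x)\le\bar H(\mathcal T_n(x))\le\bar H((1-\eta)x)+e^{-d\eta^2/4}.$$
The chi-squared hazard is bounded below on $[1,\infty)$, so $\bar H(x+C_0)\le\bar H(x)/2$ for some $C_0$. This proves the first claim. The second follows from the display and $-2\log\bar H(x)\sim x$. ∎

### S2 Proof of Theorem 3.1

By exchangeability we may replace $\epsilon$ by $\pi\epsilon$ and condition on $\epsilon$. For each true null with nonconstant $\epsilon_v$, let $a_v$ be $\epsilon_v$ centered and scaled to unit length. Let $\mathcal A$ be the set of these vectors, which we may assume nonempty, and put $\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|x^Ta|$. For every true null with a nonzero residual,
$$\frac{m_1F_v}{n-m}=\frac{\|P_1\pi a_v\|^2}{1-\|P\pi a_v\|^2}.\tag{S2}$$

**Lemma S3.** *Let $q\ge1$. Every $n\times(m-1)$ matrix $\Xi$ with centered columns satisfies*
$$\mathbb E\max_{a\in\mathcal A}\|\Xi^T\pi a\|^{2q}\le\omega_q^{-1}\kappa(\Xi)^{2q}\,\mathbb E\|g\|_{\mathcal A}^{2q}.\tag{S3}$$
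*There is $C_q$, depending only on $q$ and $m$, such that for every value of $\pi$,*
$$\mathbb E\|g\|_{\mathcal A}^{2q}\le\mathbb E^*(Z^*_{\max}+\chi^2_{m-1})^q\le(\hat c^{1/2}+C_q)^{2q}.\tag{S4}$$

*Proof.* For $u$ uniform on the unit sphere of $\mathbb R^{m-1}$,
$$\omega_q\max_a\|\Xi^T\pi a\|^{2q}=\max_a\mathbb E_u|u^T\Xi^T\pi a|^{2q}\le\mathbb E_u\|\pi^T\Xi u\|_{\mathcal A}^{2q}.$$
Since $\kappa(\Xi u)\le\kappa(\Xi)$, Lemma S1 gives (S3).

For (S4), write $\pi a_v=P\pi a_v+\|R\pi a_v\|r_v$, where $\|P\pi a_v\|^2+\|R\pi a_v\|^2=1$. Take $g$ to be the first column of $\Gamma$. By the Cauchy–Schwarz inequality,
$$(g^T\pi a_v)^2\le\|Pg\|^2+(g^Tr_v)^2\le\|Pg\|^2+Z_v^*.$$
Here $\|Pg\|^2\sim\chi^2_{m-1}$ is independent of $R\Gamma$, and $\pi^Tg$ has the law of $g$. This proves the first inequality. The function $(Z^*_{\max})^{1/2}$ is 1-Lipschitz in $\Gamma$, and its median is at most $\hat c^{1/2}$. By Gaussian concentration it exceeds $\hat c^{1/2}+t$ with probability at most $e^{-t^2/2}$. Minkowski's inequality gives the second inequality. ∎

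*Proof of part 1.* Put $\rho=\{\mathbb E\|g\|_{\mathcal A}^{2q}/(\alpha\omega_q)\}^{1/q}$. This does not depend on $\pi$, and $\rho\le\hat\rho$ by (S4). If $\bar\kappa_n^2\rho\ge n$, nothing is rejected. Otherwise let
$$\tau=\frac{\kappa_n^2\rho}{n-\bar\kappa_n^2\rho},\qquad\Xi=[\sqrt{1+\tau}\,\Xi_1,\ \sqrt\tau\,\Xi_0].$$
Then $\|\Xi^Ty\|^2=n\|P_1y\|^2+n\tau\|Py\|^2$ for all $y$, and so
$$\kappa(\Xi)^2\le\kappa_n^2+\tau\bar\kappa_n^2=n\tau/\rho.$$
The cutoff of Procedure 3.1 increases with $\hat\rho$. A false rejection therefore makes (S2) exceed $\tau$, which means that $\max_a\|\Xi^T\pi a\|^2>n\tau$. By Markov's inequality and (S3), this has probability at most $\alpha\{\kappa(\Xi)^2\rho/(n\tau)\}^q\le\alpha$. ∎

*Proof of part 2.* Since $\omega_q^{1/q}\to1$, we can fix $q$ with $\kappa^2(\alpha\omega_q)^{-1/q}<K$. A union bound gives $\hat c\le C'\log(2V)=o(n)$, so $\hat\rho=o(n)$ by (S4). The cutoff of Procedure 3.1 is thus at most
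$$\{1+o(1)\}\,\kappa^2(\alpha\omega_q)^{-1/q}(\hat c^{1/2}+C_q)^2,$$
with a deterministic $o(1)$. For large $n$ this is at most $K\hat c+C_1$. By Lemma S2, every rejection at the cutoff $K\hat c+C_1+C_0$ is then a rejection by Procedure 3.1. ∎

### S3 The construction

Both lower bounds use one construction. Rare outlying rows added to a common factor also appear in Example 2.3 of Wu et al. (2026). Here the outlier patterns are matched to the design.

Let $\mathcal I$ attain (1) for $\Xi_1$, with $|\mathcal I|=pn\le n/2$. Since $\kappa_n\le b|\mathcal I|/h_{|\mathcal I|}$, (S1) shows that $p=p_n$ is bounded away from zero. Consider positive sequences $k$, $M$ and integers $N$ such that
$$k\to\infty,\quad k/n\to0,\quad N/k\to\infty,\quad kM^2/n\to0,\quad A:=kM/\sqrt n\to\infty.\tag{S5}$$

Give the subjects independent labels $\lambda_i\in\{0,\dots,N\}$, with $\mathbb P(\lambda_i=j)=k/(nN)$ for each $j\ge1$. Let $\mathcal L=\{i:\lambda_i\ne0\}$. Voxels are indexed by the sets $S\subset\{1,\dots,N\}$ of size $s=\lfloor pk\rfloor$. If $V>\binom Ns$, the remaining voxels are duplicates. All regression coefficients are zero.

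**Lemma S4.** *Assume a regular design and (S5). Let $\epsilon_S=W_S+D_S$, where $D_{iS}=\Delta_i1\{\lambda_i\in S\}$ and $\max_{i\in\mathcal L}|\Delta_i/M-1|=o_P(1)$. Suppose that*
$$\max_S\Big|\frac{\|RW_S\|}{\sqrt n}-1\Big|=o_P(1),\quad\max_S\|P_1W_S\|=O_P(1),\quad\max_S\frac{\|\Gamma^TRW_S\|}{\sqrt n}=O_P(1).\tag{S6}$$
*Then $\mathbb P(\max_SZ_S>K\hat c+C)\to1$ for all $0\le K<\kappa^2$ and all $C$. Also $\max_SZ_S=o_P(\log V)$.*

*Proof.* Let $\xi_i$ and $\gamma_i$ be the rows of $\Xi_1$ and $\Gamma$. By Chebyshev's inequality,
$$|\mathcal L|=k+o_P(k),\qquad|\mathcal L\cap\mathcal I|=pk+o_P(k),\qquad\sum_{i\in\mathcal L\cap\mathcal I}\xi_i=\frac kn\sum_{i\in\mathcal I}\xi_i+o_P(k).$$
The expected number of subjects in $\mathcal L$ who share their label is at most $k^2/N=o(k)$.

We have $\max_S\|D_S\|^2=O_P(kM^2)=o_P(n)$. Hence $\|R\epsilon_S\|/\sqrt n\to1$ in probability, and
$$\|\Gamma^T(I-R)D_S\|\le\|(I-R)\Gamma\|\,\|D_S\|=o_P(\sqrt n),$$
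both uniformly in $S$. Since $\sum_{i\in\mathcal L}(\|\xi_i\|+\|\gamma_i\|)=O_P(k)$ and $A\to\infty$, (S6) gives, uniformly in $S$,
$$\frac{(m_1F_S)^{1/2}}A=\frac1k\Big\|\sum_{\lambda_i\in S}\xi_i\Big\|+o_P(1),\qquad\frac{(Z_S^*)^{1/2}}A=\frac1k\Big\|\sum_{\lambda_i\in S}\gamma_i\Big\|+o_P(1).\tag{S7}$$

For the observed statistic, form $S$ from $s$ of the unshared labels of subjects in $\mathcal L\cap\mathcal I$. If there are too few, complete $S$ with unused labels. The set $\{i:\lambda_i\in S\}$ differs from $\mathcal L\cap\mathcal I$ by $o_P(k)$ subjects. As $\|\sum_{i\in\mathcal I}\xi_i\|=\kappa_nh_{pn}$, (S1) and (S7) give $m_1F_S=A^2\{\kappa^2\phi(z_p)^2+o_P(1)\}$. Because $A^2=o(k)=o(n)$, Lemma S2 yields
$$\max_SZ_S\ge A^2\{\kappa^2\phi(z_p)^2-o_P(1)\}.\tag{S8}$$

For the bootstrap statistic, every $S$ contains the labels of at most $pk+o_P(k)$ subjects. Since $z_p\ge0$, for all $S$ and all unit vectors $u$,
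$$\frac1k\sum_{\lambda_i\in S}u^T\gamma_i\le pz_p+o_P(1)+\frac1k\sum_{i\in\mathcal L}(u^T\gamma_i-z_p)_+=\phi(z_p)+o_P(1).$$
The last step uses $\mathbb E(g_1-z_p)_+=\phi(z_p)-pz_p$ and the uniform law of large numbers over the compact range of $(u,z_p)$. This bound holds under the joint law of the data and $\Gamma$. Markov's inequality transfers it to the conditional quantile, so $\hat c\le A^2\{\phi(z_p)^2+o_P(1)\}$. As $\phi(z_p)$ is bounded away from zero, comparison with (S8) proves the first claim.

Finally, $\max_SZ_S=O_P(A^2)=o_P(k)$ by (S7) and Lemma S2, whereas $\log V\ge s\log(N/s)\ge k$ for large $n$. ∎

The Bonferroni cutoff is asymptotic to $2\log V$, so the second claim gives the statement about Holm's procedure in Section 5.

### S4 Proof of Theorem 3.2

We construct a mixture of outlier models and a mixture of normal models whose residual covariance matrices are asymptotically indistinguishable.

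For an integer $k$, take $N=k^2$ and $M=\sqrt n\,k^{-3/4}$. Let $H$ be the $n\times(N+1)$ matrix whose column $H_0$ is standard normal and independent of the labels, and whose other entries are $H_{ij}=\sqrt n\,1\{\lambda_i=j\}$. Independently, let $B$ be a square matrix of order $N+1$ such that the entries of $B-I$ are independent and uniform on $[-N^{-2},N^{-2}]$. Put $c_S=(1,k^{-3/4}\mathbf 1_S)\in\mathbb R^{N+1}$. Let $n_0=1$, and for $j\ge1$ let $n_j$ be the number of subjects with label $j$.

* In the *outlier mixture*, $\epsilon_S=HBc_S$. Given $B$, the errors are i.i.d. with all moments finite. Their means are absorbed by the intercept.
* In the *normal mixture*, draw $B$ and $(n_j)$ with the same law as above. Let $H'$ have independent entries $H'_{ij}\sim\mathcal N(0,n_j)$, and set $\epsilon_S=H'Bc_S$. Given $B$ and $(n_j)$, the errors are i.i.d. multivariate normal.

*Indistinguishability.* Fix $k$ and let $n\to\infty$. Let $J=\{j:n_j>0\}$ and $\Omega=\mathrm{diag}(n_j:j\in J)$. Let $B_J$ consist of the rows of $B$ indexed by $J$. The columns of $H$ and $H'$ outside $J$ vanish.

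Write $\hat\Omega$ for the $J\times J$ block of $H^TRH/n$ or of $H'^TRH'/n$. In both mixtures $\hat\Omega=\Omega+o_P(1)$. For $H'$ this is the law of large numbers for Wishart matrices. For $H$ it holds because $|\mathcal L|=O_P(1)$, the entries of $I-R$ are at most $b^2/n$ in absolute value, each entry of $RH_0$ has variance at most one, and $\|RH_0\|^2\sim\chi^2_{n-m}$.

In both mixtures $Y^TRY$ is the same deterministic function of
$$B_J^T\hat\Omega B_J=(QB_J)^T\Omega(QB_J),\qquad Q=\Omega^{-1/2}\hat\Omega^{1/2}=I+o_P(1).$$
The triple $(J,\Omega,Q)$ is independent of $B$. For each of the finitely many values of $J$, the matrix $B_J$ is uniform on a cube. The total variation distance between the laws of $QB_J$ and $B_J$ therefore tends to zero as $Q\to I$. In both mixtures, the law of $B_J^T\hat\Omega B_J$ is thus within $o(1)$ of the law of $B_J^T\Omega B_J$, and the latter is the same in both.

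Now let $k=k_n\to\infty$ so slowly that the total variation distance between the two laws of $Y^TRY$ still tends to zero, $k=o(n)$, and $2^N\le V$. Then (S5) holds with $A=k^{1/4}$.

*False rejections.* In the outlier mixture $\epsilon_S=W_S+D_S$, with $\Delta_i=M$ and $W_S=H_0+H(B-I)c_S$. The vector $H_0$ satisfies (S6). Let $f$ be any of the seminorms $\|R\cdot\|/\sqrt n$, $\|P_1\cdot\|$ and $\|\Gamma^TR\cdot\|/\sqrt n$. For $j\ge1$ we have $\mathbb E\|H_j\|^2/n=k/N$ and $\mathbb E\|P_1H_j\|\le bk/N$, so $\mathbb Ef(H_j)\le C'$ for every $j$. The entries of $(B-I)c_S$ are at most $(1+k)/N^2$ in absolute value. Therefore
$$\mathbb E\max_Sf(W_S-H_0)\le C'(1+k)(N+1)/N^2\to0.$$
Hence (S6) holds and Lemma S4 applies.

*Conclusion.* Both $\tilde c$ and $\hat c$ are functions of $X$ and $Y^TRY$. With subscripts denoting the mixtures,
$$\mathbb P_{\rm out}(\max_SZ_S>\tilde c)\ge\mathbb P_{\rm out}(\tilde c\le K\hat c+C)-o(1)=1-\mathbb P_{\rm norm}(\tilde c>K\hat c+C)-o(1).$$
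Each mixture probability is at most the corresponding supremum in the theorem. ∎

### S5 Proof of Theorem 3.3, part 2

Theorem 3.1 gives the upper bound. For the lower bound we realize the construction with marginal distribution exactly $G$.

Let $\theta=ks/(nN)=\mathbb P(\lambda_i\in S)$. Suppose that $I_0$ and $I_1$ are disjoint intervals, $I_0$ stays in a bounded set, and
$$G(I_0)\ge k/n,\qquad G(I_1)\ge\theta,\qquad\sup_{x\in I_0,\,y\in I_1}|(y-x)/M-1|\to0.\tag{S9}$$
Let $G_0$ and $G_1$ be $G$ conditioned on these intervals. By (S9) there is a distribution $G_2$ such that
$$G=(k/n-\theta)G_0+\theta G_1+(1-k/n)G_2 .$$

Independently across subjects, draw $W_i\sim G_2$ if $\lambda_i=0$. Otherwise draw $W_i\sim G_0$ and $U_i\sim G_1$. Set $\epsilon_{iS}=U_i$ if $\lambda_i\in S$, and $\epsilon_{iS}=W_i$ if not. These errors belong to $\mathcal P(G)$. They have the form required by Lemma S4, with $W_S=W$ and $\Delta_i=U_i-W_i$.

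We check (S6), assuming (S5). For any one $S$, the vector $\epsilon_S$ is a sample from $G$, so $\|R\epsilon_S\|^2/n\to1$ in probability. Also $\|\epsilon_S-W\|^2=O_P(kM^2)=o_P(n)$. This gives the first condition and hence the third. The second follows from $\mathbb E\|P_1W\|^2=m_1\mathrm{var}(W_1)=O(1)$.

It remains to arrange (S5), (S9) and $\binom Ns\le V$. Write $\ell_n=\ell_n(G)$, and choose $t_n$ at which the expression in (2) is at most $2\ell_n$. It suffices to prove the limit along a further subsequence of any subsequence. We may therefore assume that $t_n$ is bounded or tends to infinity. Let $A\to\infty$ slowly, with $A^4\ell_n=o(\log V)$.

*Case 1: $t_n$ is bounded.* Then $\ell_n\ge c\sqrt n$. Take points $x_0<x_1$ in the support of $G$, require $A\le n^{1/8}$, and set
$$M=x_1-x_0,\qquad k=A\sqrt n/M,\qquad N=\lceil Ak\rceil.$$
Let $I_0$ and $I_1$ shrink to $x_0$ and $x_1$ so slowly that each has mass at least $n^{-1/4}$. Then (S5) and (S9) hold, and
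$$\log\binom Ns\le s\log(eN/s)=O(A^2\sqrt n)=o(\log V).$$

*Case 2: $t_n\to\infty$.* Require also $t_n/A^2\to\infty$, and set
$$M=\frac{t_n}{A^2},\qquad k=\frac{A^3\sqrt n}{t_n},\qquad N=\Big\lceil Ak\Big\{1+\frac{k}{n\bar G(t_n)}\Big\}\Big\rceil .$$
Then $k\ge A^3$, $kM/\sqrt n=A$, $kM^2/n\le1/A$ and $M\to\infty$, so (S5) holds. Moreover,
$$\theta\le k^2/(nN)\le\bar G(t_n)/A\le\bar G(M)/A.$$
By tail regularity, if $\eta_n\to0$ slowly enough, one of the intervals $\pm[M,(1+\eta_n)M]$ has mass at least $\bar G(M)/A$. Changing the sign of all errors does not affect the procedure, so we may assume it is the positive one. Call it $I_1$, and take $I_0=[-2,2]$, which has mass at least $3/4$. Then (S9) holds. Finally,
$$\log\binom Ns\le\frac{A^3\sqrt n}{t_n}\log\Big[C'A^4\Big\{2+\frac1{t_n\sqrt n\,\bar G(t_n)}\Big\}\Big]=O(A^4\ell_n)=o(\log V).$$

In both cases Lemma S4 completes the proof. ∎

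### S6 Proof of Theorem 3.3, part 1

The next lemma uses Lindeberg replacement with a smoothed maximum (Chatterjee, 2005), together with a derivative bound of the type used by Bach (2010).

**Lemma S5.** *Let $y_1,\dots,y_n$ be independent with mean zero, variance one and $|y_i|\le b$. Let $a_1,\dots,a_J\in\mathbb R^n$ satisfy $\|a_j\|_\infty\le\delta$. For every $\eta>0$,*
$$\mathbb E\max_jy^Ta_j\le(1+\eta)\,\mathbb E\max_jg^Ta_j+C(\eta,b)\,\delta\log J.$$

*Proof.* The function $L(x)=\beta^{-1}\log\sum_j\exp(\beta x^Ta_j)$ lies between $\max_jx^Ta_j$ and this maximum plus $\beta^{-1}\log J$. Let $f(t)$ be $L$ as a function of its $i$th coordinate. Under the exponential weights on $j$, $f''/\beta$ is the variance of $a_{ji}$ and $f'''/\beta^2$ is its third central moment. Thus $|f'''|\le2\beta\delta f''$, which implies
$$e^{-2\beta\delta|t|}f''(0)t^2/2\le f(t)-f(0)-f'(0)t\le e^{2\beta\delta|t|}f''(0)t^2/2 .$$
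Choose $\beta\delta$ to be a positive constant, depending only on $\eta$ and $b$, so small that
$$e^{2\beta\delta b}\le(1+\eta)^2\,\mathbb E\big\{g_1^2e^{-2\beta\delta(1+\eta)|g_1|}\big\}.$$
Then $\mathbb Ef(y_i)\le\mathbb Ef((1+\eta)g_i)$. Replacing one coordinate at a time gives $\mathbb EL(y)\le\mathbb EL((1+\eta)g)$. ∎

Write $\ell=\ell_n(G)$ and assume $\log V\le\Lambda\ell$. Taking $t=1$ in (2) shows that $\ell\le\sqrt n$ for large $n$. Also $\ell\to\infty$. Indeed, for any $c>0$ the expression in (2) is at least $c^{-1}\log2$ when $t\le c\sqrt n$. It tends to infinity uniformly over larger $t$, because $t^2\bar G(t)\to0$. Put $T=2\sqrt n/\ell$, which lies in $[2,\sqrt n]$ for large $n$. All bounds below are uniform over $\mathcal P(G)$.

*Step 1: the large entries have bounded total size.* For $T\le t\le\sqrt n$, let $x=\ell t/\sqrt n\ge2$. Definition (2) gives
$$\bar G(t)\le\frac1{t\sqrt n\,(e^x-2)}\le\frac\ell n\,e^{-x}.$$
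Put $\upsilon_{iv}=\ell\min(1,|\epsilon_{iv}|/\sqrt n)\,1\{|\epsilon_{iv}|\ge T\}$. Then $\mathbb P(\upsilon_{iv}\ge x)\le(\ell/n)e^{-x}$ for all $x>0$, so $\mathbb Ee^{\upsilon_{iv}/2}\le1+\ell/n$. By Chernoff's bound and a union bound, with probability at least $1-e^{-\ell}$,
$$\max_v\sum_i\min(1,|\epsilon_{iv}|/\sqrt n)\,1\{|\epsilon_{iv}|\ge T\}\le2\Lambda+4.\tag{S10}$$

The distribution $G$ gives positive mass to two separated intervals, and mass at least $3/4$ to $[-2,2]$. By Hoeffding's inequality and $\log V=o(n)$, with probability tending to one every $\epsilon_v$ has sample standard deviation at least some $c>0$ and a sample median in $[-2,2]$. A mean and a median differ by at most one standard deviation. The vectors $a_v$ of Section S2 therefore satisfy
$$|a_{vi}|\le\min\{1,\ C'(1+|\epsilon_{iv}|)/\sqrt n\}.$$
Let $a^\circ$ be $a$ with its entries clipped to $[-\delta,\delta]$, where $\delta=C'(1+T)/\sqrt n=O(1/\ell)$. By (S10), $\max_{a\in\mathcal A}\|a-a^\circ\|_1=O(1)$. Condition on errors with these properties, as in Section S2, and let $w=\mathbb E\|g\|_{\mathcal A}$.

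*Step 2: independent multipliers.* Fix a unit vector $u\in\mathbb R^{m_1}$. Let $x$ be the increasing rearrangement of $\Xi_1u$, and let $y_1,\dots,y_n$ be drawn with replacement from the entries of $x$.

Clipping is odd and does not increase Euclidean distances. The Sudakov–Fernique inequality therefore gives $\mathbb E\max_a|g^Ta^\circ|\le w$. Apply Lemma S5 to the vectors $\pm a^\circ$. Since $\delta\log(2V)=O(1)$ and $|y^T(a-a^\circ)|=O(1)$, we obtain $\mathbb E\|y\|_{\mathcal A}\le(1+\eta)w+O(1)$.

A convex 1-Lipschitz function of independent variables in $[-b,b]$ has variance at most $4b^2$ (Boucheron et al., 2013, Theorem 3.17). Hence
$$\|y\|_{\mathcal A}\le(1+\eta)w+O_P(1).\tag{S11}$$

*Step 3: permuted multipliers.* Represent $y=\pi y^\uparrow$, where the sorted sample $y^\uparrow$ is independent of $\pi$. Let $d=x-y^\uparrow$, and let $\tilde d$ be $d$ centered. The quantity $\|d\|_1/n$ is the $L^1$ distance between the empirical distribution functions of $x$ and $y$. At each point of $[-b,b]$ their difference has mean zero and variance at most $1/(4n)$, so $\mathbb E\|d\|_1\le b\sqrt n$.

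A sum of $j$ entries of $\tilde d$ is at most $\min(4bj,2\|d\|_1)$ in absolute value. Split (1) at $j_0=\lceil n^{3/4}\rceil$. The monotonicity of $h_j/j$ and of $h_j$, together with (S1), gives
$$\mathbb E\kappa(\tilde d)\le(4bj_0+2b\sqrt n)/h_{j_0}\to0.$$
Lemma S1, applied given $y^\uparrow$, shows that $\mathbb E\|\pi\tilde d\|_{\mathcal A}=o(1)\,w$. Every $a\in\mathcal A$ is centered, so $\|\pi x\|_{\mathcal A}\le\|y\|_{\mathcal A}+\|\pi\tilde d\|_{\mathcal A}$. The vectors $\pi x$ and $\pi^T\Xi_1u$ have the same law. By (S11),
$$\|\pi^T\Xi_1u\|_{\mathcal A}\le\{1+\eta+o_P(1)\}w+O_P(1).$$

*Step 4: the test statistics.* Take $\eta<1$ and apply the last bound to a finite $\eta$-net of the unit sphere of $\mathbb R^{m_1}$. This gives
$$\sqrt n\max_a\|P_1\pi a\|\le\frac{1+\eta+o_P(1)}{1-\eta}\,w+O_P(1).$$
By (S3) and (S4) with $q=1$, we have $\max_a\|P\pi a\|^2=O_P(\log(2V)/n)=o_P(1)$ and $w\le\hat c^{1/2}+C'$. Given $K>1$, choose $\eta$ with $(1+\eta)^2/(1-\eta)^2<K$. By (S2) and Lemma S2, the maximum of $Z_v$ over the true nulls is at most $K\hat c+O_P(1)$. A sufficiently large $C$ therefore makes the limiting FWER at most $\alpha$, and the inflation factor is at most one.

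Conversely, let $K<1$, and use $J$ independent voxels and their duplicates. For fixed $J$, the statistics converge to independent $\chi^2_{m_1}$ variables, and $\hat c$ converges to the $1-\alpha$ quantile of their maximum. As $J\to\infty$, this quantile and the maximum itself are both asymptotic to $2\log J$. For any $C$, the limiting value of $\mathrm{FWER}(K\hat c+C)$ therefore tends to one with $J$. The inflation factor is exactly one. ∎
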